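# Lifetime Income Mobility from Short Panels: A Square-Root Law under Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intergenerational mobility concerns income over a working life of $T$ years, but panels follow each person for $L<T$ years. I determine how large $L$ must be when unobserved heterogeneity and functional forms are unrestricted. Windows are missing at random. Given a permanent type, residual income is a function of a stationary, reversible hidden Markov chain with nonnegative spectrum. Children depend on parents through the parent's type and hidden state at one age. Under these assumptions, stretching observed windows to the length of a life and combining them with explicit weights recovers the joint characteristic function of lifetime resources within $3e^{-L^2/(2T)}$. The constant in the exponent is sharp. If permanent incomes have bounded densities and exponential moments, the worst-case identified sets for the intergenerational elasticity and the rank–rank slope shrink to a point if and only if $L/\sqrt T\to\infty$. This holds for both the average of log income and the log of average income. I also find the order of the minimax error exponent when age profiles are known and transmission runs through the initial state. Weaker identification bounds cover irreversible transitory shocks and, for average log income, random walks and heterogeneous growth.

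## 1. Introduction

Mobility measures are defined on whole careers and computed from fragments of them (Jenkins, 1987). Solon (1992) and Mazumder (2005) showed that measured persistence rises as more years are averaged. Haider and Solon (2006) showed that it also depends on which years are used. This leaves a basic question: how long must people be followed before the data determine lifetime mobility?

Puerta-Cuartas (2026) treats the problem as one of missing data. He identifies the intergenerational elasticity (IGE) by defining permanent income as the average of log incomes and assuming that residual autocovariances beyond the observed lags average to zero. The definition reduces the IGE to second moments, and the assumption supplies the missing ones. He explains that the log of average income is out of reach of this strategy, because it depends on the joint distribution of a whole career. Rank–rank slopes and transition matrices face the same obstacle. The assumption also generally fails when there is unobserved permanent heterogeneity.

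This paper shows that, in a large nonparametric class, panels much longer than $\sqrt T$ nearly determine all of these measures, even if they cover a vanishing fraction of life. Age profiles may depend freely on observed characteristics. Each person has an unobserved type of any dimension, which may govern the level, volatility and persistence of income. Residual income is an arbitrary function of the type and a hidden Markov state. The main restrictions are that the state is stationary and reversible with nonnegative spectrum, and that transmission runs through the parent's type and state at one age. Neither types nor states need be identified.

The method takes $\ell\le L$ consecutive residuals and holds each for a random number of years, so that they fill a life. The distribution of this stretched life is observable, and $\ell=T$ would give the true life. Theorem 1 extrapolates from $\ell\le L$ to $\ell=T$ with weights that depend only on $L$ and $T$. Its error is of order $e^{-L^2/(2T)}$. Under density and moment bounds, Corollary 1 transfers this to mobility measures, and Proposition 1 shows that the threshold $\sqrt T$ cannot be lowered. Theorem 2 treats estimation, and Theorem 3 relaxes reversibility and stationarity.

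Earlier work on nonlinear mobility measures models annual income as a noisy measurement of permanent income (Kitagawa, Nybom and Stuhler, 2018; An, Wang and Xiao, 2022; Callaway et al., 2026). Another route identifies an earnings process, parametrically (Bonhomme and Robin, 2009) or through completeness conditions (Arellano, Blundell and Bonhomme, 2017), and simulates lives from it. I borrow from Bonhomme and Robin the separation of cross-sectional distributions from rank dynamics. My assumptions are not nested with these or with those of Puerta-Cuartas. To my knowledge, no earlier result gives the panel length that lifetime mobility requires when the earnings process is itself unidentified. Identified sets that shrink with panel length appear, for different parameters, in Chernozhukov et al. (2013).

The square root has a classical antecedent. A polynomial of degree about $\sqrt T$ approximates $x^T$ (Newman and Rivlin, 1976), and hence the $T$th power of a reversible transition operator (Carne, 1985). That controls the state at one distant date. Lifetime income instead involves a product of $T$ noncommuting operators, which the stretching argument is designed to handle. The polynomial inequality it uses goes back to Schur and Szegő; see Borwein, Erdélyi and Kós (1999) for this circle of results. Signed extrapolation weights appear in Good and Toulmin (1956) and, for panels, in Dhaene and Jochmans (2015). The estimation argument combines complex analysis with duality as in Moitra and Saks (2013) and Polyanskiy and Wu (2019). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999).

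Section 2 sets out the model and shows what short panels cannot reveal. Section 3 presents identification, estimation and the extensions. Section 4 concludes. All proofs are in the appendices.

## 2. Lifetime Mobility and the Limits of Short Panels

Let $Y_{gt}$ be log income at age $t=1,\dots,T$ for the father ($g=f$) or the child ($g=c$). Let $X$ be observed family characteristics. Throughout, $1\le L<T$.

**Definition (Permanent income).** Lifetime resources are $S_g=\sum_{t=1}^T a_t(Y_{gt})$, for known functions $a_t$. Permanent income $Y_g^P$ is either $S_g$ or $\log S_g$. The *average-log* definition takes $a_t(y)=y/T$ and $Y_g^P=S_g$. The *log-average* definition takes $a_t(y)=e^y/T$ and $Y_g^P=\log S_g$.

Discounted income and additive lifetime utility also have this form. Write $H$ for the law of $(S_f,S_c)$, $\varphi$ for its characteristic function and $\mathcal C$ for its copula. The copula determines all quantile transition matrices. The IGE and the rank–rank slope are

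$$\beta=\frac{\operatorname{Cov}(Y_f^P,Y_c^P)}{\operatorname{Var}(Y_f^P)},\qquad \rho=12\iint_{[0,1]^2}\mathcal C-3 .$$

The distance between two mobility patterns is

$$d(H,H')=|\beta-\beta'|+|\rho-\rho'|+\sup|\mathcal C-\mathcal C'| .$$

Fix one of two residuals $U_{gt}$: the prediction error $Y_{gt}-\mathbb E[Y_{gt}\mid X]$, or the rank of $Y_{gt}$ in its conditional distribution given $X$, assumed continuous. In either case

$$Y_{gt}=G_{gt}(X,U_{gt}),$$

and the law of $(X,Y_{gt})$ determines both the residual and the *age profile* $G_{gt}$. With ranks, the whole income distribution may change freely with age and characteristics.

**Assumption 1 (Missing at random).** Each person is observed in a window of $L$ consecutive ages. Given $X$, the father's and child's windows are independent of incomes, and every pair of windows has positive probability.

The data therefore identify the joint law of $X$ and the incomes in any pair of windows. Two structures are *observationally equivalent* if all these laws agree.

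**Assumption 2 (Income dynamics).** There are types $\theta_g$, each containing $X$, and hidden states $Z_{gt}$, all in standard Borel spaces, such that $U_{gt}=\psi_g(\theta_g,Z_{gt})$ for a measurable $\psi_g$. Given $\theta_g$, the history $Z_g=(Z_{gt})_t$ is a stationary Markov chain. Its transition operator is self-adjoint and positive semidefinite on $L^2$ of its marginal law.

Examples of such chains include:

- independent shocks with any distribution;
- Gaussian AR(1) processes with nonnegative coefficient;
- mover–stayer chains, which redraw the state with some probability each year;
- stationary reversible continuous-time Markov processes sampled annually;
- vectors of independent components of these kinds.

All parameters may vary across people. There is no bound on persistence or on the dimension of the state.

**Assumption 3 (Transmission).** For a known age $t_0$,

$$\theta_c\perp Z_f\mid(\theta_f,Z_{ft_0}),\qquad Z_c\perp(\theta_f,Z_f)\mid\theta_c .$$

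The child's type may thus depend arbitrarily on the father's type and his circumstances at age $t_0$. If transmission runs through types alone, the assumption holds for every $t_0$.

**Assumption 4 (Regularity).** For a fixed $D\ge10$, each $Y_g^P$ has a density bounded by $D$, and $\mathbb E\,e^{|Y_g^P|}\le D$.

Below, $C$ is a positive constant that may change from line to line. It depends only on $D$ unless stated otherwise.

**Proposition 1 (Limits of short panels).**

*(i) Take either the average-log or the log-average definition, and either $\beta$ or $\rho$. There are observationally equivalent structures satisfying Assumptions 1–4 whose values of this measure differ by at least $C^{-1}e^{-CL^2/T}$.*

*(ii) If $L/\sqrt T\to0$, there are observationally equivalent structures satisfying Assumptions 1–3 whose average-log elasticities tend to $0$ and to $1$.*

Stationarity alone does not suffice even with half a life of data. Let $T=2L$, let $\xi\sim N(0,1)$, and let $e_1,\dots,e_L\sim N(0,L)$, all independent. Put $Y_{ct}=\xi$ and $Y_{ft}=\xi+e_t$. Set either $e_{t+L}=e_t$ for all $t$, or $e_{t+L}=-e_t$ for all $t$. Both structures are stationary and have the same window laws. Their average-log elasticities are $1/2$ and $1$.

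## 3. Identification and Estimation with Incomplete Histories

### 3.1 Nonparametric Identification

For $A\subseteq\{1,\dots,T-1\}$, define a clock $\tau_A$ by

$$\tau_A(t_0)=t_0,\qquad \tau_A(t+1)-\tau_A(t)=\mathbf 1\{t\in A\}.$$

The clock visits $|A|+1$ consecutive ages in $\{1,\dots,T\}$. Draw $A$ uniformly among sets of size $\ell-1$, independently for each person and of everything else. The *stretched resources* are

$$S_g^{(\ell)}=\sum_{t=1}^T a_t\big(G_{gt}(X,U_{g,\tau_A(t)})\big).$$

Only the residual is slowed down. The age profile runs at its true speed.

Let $\varphi_{\ell m}$ be the characteristic function of $(S_f^{(\ell)},S_c^{(m)})$. It is identified for $\ell,m\le L$, and $\varphi_{TT}=\varphi$. Define

$$\omega_\ell=\prod_{j=0}^{L-1}\frac{\ell+j}{T+j}\prod_{\substack{1\le k\le L\\ k\ne\ell}}\frac{T-k}{\ell-k},\qquad \varepsilon=\left(\prod_{k=1}^{L}\frac{T-k}{T+k-1}\right)^{1/2}.\tag{1}$$

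**Theorem 1 (Recovery of the lifetime distribution).**

*(i) Under Assumptions 1–3,*

$$\sup_{u,v\in\mathbb R}\Big|\varphi(u,v)-\sum_{\ell,m=1}^{L}\omega_\ell\,\omega_m\,\varphi_{\ell m}(u,v)\Big|\le 2\varepsilon+\varepsilon^2\le 3e^{-L^2/(2T)} .\tag{2}$$

*(ii) For prediction errors and the average-log definition, there are observationally equivalent structures satisfying Assumptions 1–3 whose characteristic functions differ somewhere by*

$$2^{1-T}\binom{T}{\lceil (T+L+1)/2\rceil}.$$

*This equals $e^{-(1+o(1))L^2/(2T)}$ when $\sqrt{T\log T}\ll L\ll T$.*

The structures in (ii) are mixtures of coin tosses. Up to the leading term of the exponent, the entire class is therefore no harder than its simplest member. For a working life of $T=31$ years, $\varepsilon$ is about $0.19$ at $L=10$, $0.021$ at $L=15$ and $0.0008$ at $L=20$.

The idea of the proof is to stop the clock each year with probability $w$. This replaces the transition operator $K$ by $K+w(I-K)$. Windows reveal the first $L$ Taylor coefficients at $w=1$ of the resulting characteristic function, and the truth is its value at $w=0$. Under Assumption 2, the operator remains a contraction for every *complex* $w$ in the unit disc. That bound controls the extrapolation.

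**Corollary 1 (The square-root law).** *Any two observationally equivalent structures satisfying Assumptions 1–4 obey*

$$d(H,H')\le C\,(1+L^2/T)^4\,e^{-L^2/(2T)} .$$

*Consequently, under either the average-log or the log-average definition, the worst-case diameter of the identified set for $\beta$ tends to zero if and only if $L/\sqrt T\to\infty$. The same holds for $\rho$.*

The log-average IGE and the rank–rank slope thus require the same order of panel length as the average-log IGE, although only the last is a function of annual second moments.

### 3.2 Estimation

The weights in (1) alternate in sign and can be very large, so estimation uses a regularized version of them.

Let $t_0=1$, and suppose that $n\ge2$ independent families are observed at ages $1,\dots,L$. Age profiles come from a first step, for example one fitted on cross-sections. Write $\widehat S_g^{(\ell)}$ for stretched resources computed from estimated profiles and residuals. I require that, for some $b\in(0,1/2]$ and every sampled person,

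$$\mathbb E\min\{1,|\widehat S_g^{(\ell)}-S_g^{(\ell)}|\}\le n^{-b},\qquad \ell\le L.\tag{3}$$

Known profiles satisfy (3) with $b=1/2$. Put

$$\mathcal I=\frac LT\min\{L,\log n\}.$$

**Theorem 2 (Minimax error).** *Consider this design under Assumptions 2–4 with $t_0=1$.*

*(i) Under (3), the estimator $\widehat H$ of Appendix B.3 satisfies $\mathbb E\,d(\widehat H,H)\le Ce^{-b\mathcal I/C}$ for every structure.*

*(ii) Under either the average-log or the log-average definition, every estimator of $\beta$, and every estimator of $\rho$, has worst-case mean absolute error at least $C^{-1}e^{-C\mathcal I}$. This holds even when the profiles are known.*

With known profiles, and up to constant factors, the minimax error is therefore $n^{-\Theta(L/T)}$ until $\log n$ reaches $L$. After that it is $e^{-\Theta(L^2/T)}$, and further families cannot substitute for further years.

### 3.3 Relaxing the Identification Assumptions

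Reversibility makes residual changes symmetric, whereas earnings changes are skewed (Guvenen et al., 2021). Stationarity excludes random walks and unobserved differences in growth. The next result relaxes each restriction.

**Theorem 3 (Other income dynamics).** *Maintain Assumptions 1, 3 and 4 with $t_0=1$.*

*(i) Modify Assumption 2 so that, given the type, the state consists of two independent stationary Markov chains. The first is as in Assumption 2. The second is arbitrary, except that the maximal correlation between its consecutive states is at most $r<1$. Then observationally equivalent structures obey*

$$d(H,H')\le C\exp\Big\{-\frac{L^2}{C\,T\log^2T}\Big\},$$

*where $C$ depends only on $D$ and $r$.*

*(ii) Take prediction errors and the average-log definition. Modify Assumption 2 to $U_{gt}=\psi_g(\theta_g,Z_{gt})+R_{gt}$. Given $\theta_g$, let $R_g$ be a random walk independent of $Z_g$, with $R_{g1}=0$ and i.i.d. increments $\zeta$ satisfying*

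$$|\mathbb E[\zeta\mid\theta_g]|\le\Lambda/T,\qquad \mathbb E[\zeta^2\mid\theta_g]\le\Lambda/T .$$

*Let the histories in Assumption 3 include $R_g$. Then the error in (2) at $(u,v)$ is at most*

$$3\varepsilon\exp\{\Lambda(2|u|+u^2+2|v|+v^2)\}.$$

*For fixed $\Lambda$, the distance $d(H,H')$ tends to zero uniformly over observationally equivalent structures as $L/\sqrt T\to\infty$.*

The scaling in (ii) says that the drift and variance accumulated over a career are bounded. Both may depend on the type, and the increments may be skewed.

## 4. Conclusions

Under stationary reversible dynamics with nonnegative spectrum, and the stated transmission and regularity conditions, the panel length needed to measure lifetime mobility is governed by the square root of the working life. This is so without identifying the earnings process, and it covers the log of average income and rank-based measures.

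The results have three limitations. The constants in Corollary 1 and Theorems 2 and 3 are not optimized, and I do not construct confidence intervals. Assumption 3 does not let the child depend on the father's entire realized history. Finally, the transition law of the hidden state may not vary with age. Whether the square-root law survives weaker versions of these last two conditions is open.

## Appendix A: The Limits of Short Panels

### A.1 A Family of Structures

There are no covariates. Let $\xi\sim N(0,1)$, and let $\lambda\in[0,1]$ have law $\nu$. Given $\lambda$, let $B_t$ be a stationary chain of fair signs that flips with probability $(1-\lambda)/2$ each year. Let $(\lambda,B)$ be independent of $\xi$. For $\eta>0$, set

$$Y_{ft}=\xi+\eta B_t,\qquad Y_{ct}=\xi,\qquad \theta_f=(\xi,\lambda),\qquad\theta_c=\xi .$$

The transition operator has eigenvalues $1$ and $\lambda$, so Assumptions 2 and 3 hold. The age profiles do not depend on $\nu$. Window laws are polynomials in $\lambda$ of degree at most $L-1$. Hence two choices of $\nu$ with the same first $L-1$ moments are observationally equivalent.

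Write $\bar B=T^{-1}\sum_tB_t$ and

$$V(\lambda)=\mathbb E[\bar B^2\mid\lambda]=T^{-2}\sum_{s,t}\lambda^{|s-t|},\qquad V_\nu=\int V\,d\nu .$$

Suppose $\eta\le1$. Then $Y_f^P=\xi+R$, where $R=\eta\bar B$ for the average-log definition and

$$R=\log(\cosh\eta+\bar B\sinh\eta)=\eta\bar B+O(\eta^2)$$

for the log-average definition. In both cases $|R|\le\eta$, so Assumption 4 holds, and $\operatorname{Var}R=\eta^2V_\nu+O(\eta^3)$.

We have $\beta=1/(1+\operatorname{Var}R)$. Also $\rho=12\,\mathbb E\Psi(R-R')-3$, where $R'$ is an independent copy of $R$, $\Phi$ is the normal distribution function, and $\Psi(x)=\mathbb E[\Phi(\xi)\Phi(\xi+x)]$. Here $\Psi(0)=1/3$, $\Psi''(0)=-\frac12\int(\Phi')^3<0$, and $\Psi'''$ is bounded. Thus each measure equals

$$1-\kappa\eta^2V_\nu+O(\eta^3)$$

for an absolute $\kappa>0$, uniformly in $\nu$ and $T$. Taking $\eta$ to be a small absolute multiple of $\alpha$ gives

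$$V_{\nu_+}-V_{\nu_-}\ge\alpha>0\quad\Longrightarrow\quad\text{the measure differs by at least }\alpha^3/C.\tag{A1}$$

Let $E_m(x)$ be the error of best uniform approximation of $V$ on $[1-x,1]$ by polynomials of degree at most $m$. By Hahn–Banach, there are probability laws $\nu_\pm$ on this interval with the same first $m$ moments and

$$V_{\nu_+}-V_{\nu_-}=2E_m(x).\tag{A2}$$

**Lemma 1.** *If $0<x\le1$ and $1\le m\le xT/100$, then $E_m(x)\ge C^{-1}e^{-Cm^2/(xT)}$.*

*Proof.* Substitute $\lambda=1-x(1-\cos\phi)/2$. This is the characteristic function of a step equal to $\pm1$ with probability $x/4$ each and to $0$ otherwise. Hence $V=\mathbb E\cos(W\phi)$, where $W$ is the sum of $|s-t|$ such steps and $s,t$ are independent uniform ages.

The de la Vallée Poussin operator has norm at most $3$ on continuous periodic functions. Its multipliers lie in $[0,1]$, equal $1$ at frequencies up to $m$, and vanish from $2m$ on. Its approximation error is therefore at most $4E_m(x)$. Evaluating this error at $\phi=0$ gives $4E_m(x)\ge\Pr(|W|\ge2m)$.

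With probability at least $1/4$, $|s-t|\ge T/4$. On that event, split the steps into $k=\lceil256m^2/(xT)\rceil$ nearly equal blocks. The hypothesis gives $k\le xT/16$. Each block sum is symmetric, has variance $\sigma^2\ge xT/(16k)\ge1$, and has fourth moment at most $4\sigma^4$. By the Paley–Zygmund inequality, it is at least $\sigma/2$ with probability at least $1/16$. If this happens in every block, then $W\ge\sqrt{kxT}/8\ge2m$. So $\Pr(|W|\ge2m)\ge16^{-k}/4$. ∎

### A.2 Proof of Proposition 1

(i) If $L\le T/100$, combine Lemma 1, for $x=1$ and $m=L$, with (A1) and (A2).

Otherwise, note that $V$ has degree $T-1$ and leading coefficient $2/T^2$. Chebyshev's theorem gives

$$E_{T-2}(1)=4^{2-T}/T^2\ge e^{-CL^2/T}.$$

Since $T-2\ge L-1$, (A1) and (A2) apply again.

(ii) The best approximant of degree $L$ on $[0,1]$ is bounded by $2$. By Markov's polynomial inequality, its derivative is bounded by $4L^2$. Also $V(1)=1$ and $V(1-y)\le2/(Ty)$. Therefore

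$$1-2/(Ty)\le2E_L(1)+4L^2y .$$

Take $y=1/(L\sqrt T)$ and put $\delta=6L/\sqrt T$. Then (A2) gives $V_{\nu_+}\ge1-\delta$ and $V_{\nu_-}\le\delta$. The average-log IGE is $1/(1+\eta^2V_\nu)$ for every $\eta>0$. Choose $\eta^2=\delta^{-1/2}$. ∎

## Appendix B: Identification and Estimation

### B.1 Proof of Theorem 1

Put $N=T-1$. To each $q=(q_1,\dots,q_T)\in\mathbb C^T$, associate the polynomial

$$p_q(w)=\sum_{\ell=1}^{T}\binom N{\ell-1}(1-w)^{\ell-1}w^{T-\ell}q_\ell .$$

Every polynomial of degree at most $N$ arises in this way, and $p_q(0)=q_T$.

**Lemma 2.** *We have $\varepsilon\le e^{-L^2/(2T)}$ and*

$$\Big|q_T-\sum_{\ell\le L}\omega_\ell q_\ell\Big|\le\varepsilon\max_{|w|=1}|p_q(w)| .$$

*Proof.* The $k$th factor of $\varepsilon^2$ is $(1-x)/(1+x)\le e^{-2x}$, with $x=(2k-1)/(2T-1)$. Multiplying over $k$ proves the first claim.

Write $p_q(w)=\sum_{y=0}^Np_yw^{N-y}$. Expanding $w^{N-y}(w+1-w)^y$ gives

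$$q_\ell=\sum_yp_y\,b_\ell(y),\qquad b_\ell(y)=\binom y{\ell-1}\Big/\binom N{\ell-1}.$$

Let $e=b_T-\sum_{\ell\le L}\omega_\ell b_\ell$. By Cauchy–Schwarz and Parseval, it suffices to show that $\sum_{y=0}^N e(y)^2=\varepsilon^2$.

For $j\ge0$, the identity $\sum_{y=0}^N\binom{y+j}{j+\ell-1}=\binom{N+j+1}{j+\ell}$ yields

$$\sum_{y=0}^N(y+1)\cdots(y+j)\,b_\ell(y)=\frac{T(T+1)\cdots(T+j)}{j+\ell}.\tag{B1}$$

Comparing residues and using (1) gives

$$\frac1{s+T}-\sum_{\ell=1}^L\frac{\omega_\ell}{s+\ell}=\frac{\varepsilon^2}{s+T}\cdot\frac{s(s-1)\cdots(s-L+1)}{(s+1)\cdots(s+L)}.\tag{B2}$$

The right side vanishes at $s=0,\dots,L-1$. By (B1), $e$ is thus orthogonal on $\{0,\dots,N\}$ to every polynomial of degree less than $L$, including $b_1,\dots,b_L$. Since $b_T$ is the indicator of $y=N$,

$$\sum_ye(y)^2=\sum_ye(y)b_T(y)=e(N)=1-\sum_{\ell\le L}\omega_\ell .$$

Multiplying (B2) by $s$ and letting $s\to\infty$ shows that this equals $\varepsilon^2$. ∎

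**Lemma 3.** *Let $Z$ be a stationary chain with marginal law $\pi$ and self-adjoint, positive semidefinite transition operator $K$. Let $f_1,\dots,f_T$ be complex functions bounded by $1$. Put*

$$q_\ell=\mathbb E\prod_{t=1}^T f_t(Z_{\tau_A(t)}),$$

*with $A$ uniform among sets of size $\ell-1$. Then $|p_q(w)|\le1$ for $|w|\le1$.*

*Proof.* Let $M_t$ be multiplication by $f_t$, a contraction on $L^2(\pi)$. For fixed $A$, the process $Z_{\tau_A(t)}$ is Markov with initial law $\pi$. Its transition operator at step $t$ is $K$ if $t\in A$ and $I$ otherwise. Summing over $A$ with weights $(1-w)^{|A|}w^{N-|A|}$ gives

$$p_q(w)=\int M_1K_wM_2K_w\cdots K_wM_T\mathbf 1\,d\pi,\qquad K_w=wI+(1-w)K .\tag{B3}$$

The spectrum of $K$ lies in $[0,1]$. By the spectral theorem,

$$\|K_w\|\le\max_{0\le k\le1}|k+(1-k)w|\le1 .\qquad∎$$

*Proof of (i).* Given the type and $A$, the variable $e^{iuS_g^{(\ell)}}$ is a product as in Lemma 3, with

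$$f_t(z)=\exp\{iu\,a_t(G_{gt}(X,\psi_g(\theta_g,z)))\}.$$

Put $\chi_m=\mathbb E[e^{ivS_c^{(m)}}\mid\theta_c]$ and $\bar\chi=\sum_{m\le L}\omega_m\chi_m$. Lemmas 2 and 3, applied conditionally on $\theta_c$, give $|\bar\chi-\chi_T|\le\varepsilon$. Hence $h=\mathbb E[\bar\chi\mid\theta_f,Z_{ft_0}]$ satisfies $|h|\le1+\varepsilon$. By Assumption 3,

$$\sum_{m\le L}\omega_m\varphi_{\ell m}(u,v)=\mathbb E\big[h\,e^{iuS_f^{(\ell)}}\big],\qquad \big|\mathbb E[h\,e^{iuS_f}]-\varphi(u,v)\big|\le\varepsilon .$$

Every clock fixes $t_0$, so the factor $h/(1+\varepsilon)$ can be absorbed into $f_{t_0}$. Applying both lemmas conditionally on $\theta_f$ gives

$$\Big|\sum_{\ell\le L}\omega_\ell\,\mathbb E\big[h\,e^{iuS_f^{(\ell)}}\big]-\mathbb E[h\,e^{iuS_f}]\Big|\le\varepsilon(1+\varepsilon).$$

Adding the two errors proves (2).

*Proof of (ii).* Let $M\in\{L+1,L+2\}$ have the parity of $T$, so that $M\le T$. Let the father's type $\phi$ have density $(1\pm\cos M\phi)/(2\pi)$ on $[0,2\pi]$. Given $\phi$, let the $Y_{ft}$ be independent signs with mean $\cos\phi$. Let the child's income be constant.

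Window probabilities are trigonometric polynomials in $\phi$ of degree at most $L$, so the two structures are observationally equivalent. At $u=\pi T/2$ we have $e^{iuS_f}=i^T\prod_tY_{ft}$, whose conditional mean is $i^T\cos^T\phi$. The two expectations differ in modulus by

$$\frac1\pi\int_0^{2\pi}\cos^T\phi\,\cos M\phi\,d\phi=2^{1-T}\binom T{(T+M)/2}.$$

Stirling's formula gives the asymptotic expression. ∎

### B.2 Proof of Corollary 1

Fix $0<\delta\le1$. Let $k_s$ be the indicator of the possibly empty interval $[-1/\delta,\min\{s,1/\delta\}]$, convolved with the uniform density on $[-\delta^2/2,\delta^2/2]$.

**Lemma 4.** *Let $H$ satisfy Assumption 4 and have distribution function $F$.*

*(i) If the Fourier transform of a finite measure $\widetilde H$, possibly signed or complex, is everywhere within $\delta$ of $\varphi$, then*

$$\sup_{s,s'}\Big|\int k_s\otimes k_{s'}\,d\widetilde H-F(s,s')\Big|\le C\delta\log^2(e/\delta).$$

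*(ii) If $H'$ also satisfies Assumption 4 and $\sup|F-F'|\le\Delta\le1$, then $d(H,H')\le C\Delta\log^2(e/\Delta)$.*

*Proof.* (i) Assumption 4 gives $\Pr(|S_g|\ge1/\delta)\le D\delta$. It also gives probability at most $2D\delta$ to each interval of length $\delta^2$. When $Y_g^P=\log S_g$, this is because $\Pr(S_g\le\delta)\le D\delta$ and the density of $S_g$ above $\delta$ is at most $D/\delta$. Thus

$$\mathbb E|k_s(S_g)-\mathbf 1\{S_g\le s\}|\le5D\delta .$$

The Fourier transform of $k_s$ is bounded by $\min\{2/\delta,\ 2/|u|,\ 4/(\delta^2u^2)\}$, whose integral is at most $C\log(e/\delta)$. Fourier inversion in each variable completes the proof.

(ii) The marginals are continuous and copulas are $1$-Lipschitz in each argument. Hence $\sup|\mathcal C-\mathcal C'|\le3\Delta$ and $|\rho-\rho'|\le36\Delta$.

Hoeffding's formula expresses $\operatorname{Cov}(Y_f^P,Y_c^P)$ as the integral over $(x,y)$ of $\operatorname{Cov}(\mathbf 1\{Y_f^P\le x\},\mathbf 1\{Y_c^P\le y\})$. Each integrand is bounded in modulus by $De^{-\max(|x|,|y|)}$, and the two integrands differ by at most $3\Delta$. Splitting the integral at $\max(|x|,|y|)=\log(e/\Delta)$ bounds the difference in covariances by $C\Delta\log^2(e/\Delta)$. The same argument applies to variances. These lie between $1/(12D^2)$ and $2D$, which gives the bound for $\beta$. ∎

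For the corollary, put $\delta=3e^{-L^2/(2T)}$. Since $d\le C$, we may assume $\delta\le1$. The weighted sum in (2) is the Fourier transform of a signed measure that is the same for both structures. Lemma 4(i) gives $\sup|F-F'|\le C\delta\log^2(e/\delta)$, and Lemma 4(ii) gives the stated bound. Necessity of $L/\sqrt T\to\infty$ follows from Proposition 1(i). ∎

### B.3 Proof of Theorem 2

Define

$$\|q\|_*=\max\Big\{\max_{\ell\le T}|q_\ell|,\ \max_{|w|\le1}|p_q(w)|\Big\}.$$

**Lemma 5.** *For $0<\sigma<1$, put*

$$\gamma=2\exp\Big\{-\frac{L}{4\pi T}\min\big(L/4,\ \log(1/\sigma)\big)\Big\}.$$

*There are real weights $\widetilde\omega_1,\dots,\widetilde\omega_L$ such that $\sum_\ell|\widetilde\omega_\ell|\le\gamma/\sigma$ and, for all $q$,*

$$\Big|q_T-\sum_{\ell\le L}\widetilde\omega_\ell q_\ell\Big|\le\gamma\|q\|_* .$$

*Proof.* Suppose that $\|q\|_*\le1$ and $|q_\ell|\le\sigma$ for $\ell\le L$. Put $w_0=1-L/(4T)$. For $w\in[w_0,1]$,

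$$|p_q(w)|\le\sigma+\Pr\{\mathrm{Bin}(N,1-w)\ge L\}\le\sigma+(e/4)^L\le2e^{-\min(L/4,\,\log(1/\sigma))}.$$

I use two standard facts (Ransford, 1995, Chapter 4). First, the two-constants theorem says that an analytic function bounded by $1$ in a domain, and by $M$ on a boundary set of harmonic measure $\mu$ at a point, is bounded by $M^\mu$ at that point. Second, in the unit disc slit along $[w_0,1]$, the harmonic measure of the slit at $0$ is

$$\frac2\pi\arcsin\frac{1-w_0}{1+w_0}\ge\frac L{4\pi T}.$$

Together they give $|q_T|\le\gamma$. By homogeneity, every $q$ satisfies

$$|q_T|\le\gamma\max\Big\{\|q\|_*,\ \sigma^{-1}\max_{\ell\le L}|q_\ell|\Big\}.$$

Apply Hahn–Banach to the subspace $\{(q,(q_\ell)_{\ell\le L})\}$ of $\mathbb C^T\times\mathbb C^L$, with this maximum norm. It gives $q_T=\sum_\ell\widetilde\omega_\ell q_\ell+\mathcal E(q)$, where $\mathcal E$ is linear and $\sigma\sum_\ell|\widetilde\omega_\ell|+\|\mathcal E\|\le\gamma$. The norms are invariant under conjugation, so the weights can be taken real. ∎

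*Proof of (i).* Take $\sigma=n^{-b/4}$. Then $\sigma\le\gamma\le2e^{-b\mathcal I/(16\pi)}$. If $\gamma\ge1/4$, any fixed law satisfying Assumption 4 will do. Otherwise set $\delta=4\gamma$ and

$$\widehat F(s,s')=\sum_{\ell,m\le L}\widetilde\omega_\ell\,\widetilde\omega_m\,\frac1n\sum_{i=1}^nk_s\big(\widehat S_{fi}^{(\ell)}\big)\,k_{s'}\big(\widehat S_{ci}^{(m)}\big).$$

The expected uniform error of $\widehat F$ has three parts.

1. *Bias.* The vectors in Lemma 3 have $\|q\|_*\le1$. The proof of Theorem 1(i), with Lemma 5 in place of Lemma 2, gives a Fourier error of at most $2\gamma+\gamma^2\le\delta$. By Lemma 4(i), the bias is at most $C\gamma\log^2(e/\gamma)$.
2. *Sampling.* Each $k_s\otimes k_{s'}$ is an average of indicators of rectangles. The Vapnik–Chervonenkis bound for rectangles gives a contribution of at most $C(\gamma/\sigma)^2n^{-1/2}\le C\gamma^2$.
3. *First step.* Each $k_s$ takes values in $[0,1]$ and is $\delta^{-2}$-Lipschitz. By (3), the contribution is at most $2(\gamma/\sigma)^2\delta^{-2}n^{-b}\le\sigma^2\le\gamma^2$.

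Hence $\mathbb E\sup|\widehat F-F|\le C\gamma^{1/2}$. Among laws satisfying Assumption 4, let $\widehat H$ minimize, to within $\gamma$, the uniform distance from its distribution function to $\widehat F$. It can be chosen measurably from a countable dense family. Its distribution function is within $2\sup|\widehat F-F|+\gamma$ of $F$. Lemma 4(ii), the inequality $\Delta\log^2(e/\Delta)\le C\Delta^{1/2}$ and Jensen's inequality give $\mathbb E\,d(\widehat H,H)\le C\gamma^{1/4}$.

*Proof of (ii).* Use the structures of Appendix A.1. By (A1) and Le Cam's two-point inequality, it suffices to find $\nu_\pm$ with $V_{\nu_+}-V_{\nu_-}\ge C^{-1}e^{-C\mathcal I}$ whose samples are within $1/2$ in total variation. If $\log n\ge L$, the proof of Proposition 1(i) supplies them. Assume from now on that $\log n<L$.

If $L>T/600$, let $\nu_-$ be the point mass at $0$, and let $\nu_+$ move mass $1/(2n)$ to $1$. The samples are within $1/2$ in total variation. The gap in $V_\nu$ is at least $1/(4n)\ge e^{-600\mathcal I}/4$.

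If $L\le T/600$, take $m=\lceil\log_2n\rceil$ and $x=m/(6L)\le1$. Lemma 1 and (A2) give laws on $[1-x,1]$ with $m$ matching moments and a gap of at least $C^{-1}e^{-C\mathcal I}$.

A family's data depend on $\lambda$ only through $L-1$ independent flip indicators. Their law expands as $\sum_j(1-\lambda)^j\mu_j$, for signed measures with $\|\mu_j\|_1\le\binom{L-1}j$. The two laws for one family are therefore at $L^1$ distance at most

$$\sum_{j>m}\binom{L-1}jx^j\le\sum_{j>m}(e/6)^j\le2^{-m}\le1/n .$$

The samples are again within $1/2$ in total variation. ∎

### B.4 Proof of Theorem 3

*Proof of (i).* Condition on the type. The $L^2$ space splits orthogonally into functions of the first chain, $\mathcal H_1$, and their complement, $\mathcal H_2$. Both are invariant under $K$. We have $0\le K\le I$ on $\mathcal H_1$ and $\|K\|\le r$ on $\mathcal H_2$.

*Step 1: a polynomial that separates the two parts.* Fix an integer $n_0\ge1$ with $r^{n_0}\le1/16$, and put $m=\lceil\log_2T\rceil$. Define

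$$\vartheta(x)=\sum_{j>m}\binom{2m+1}jx^j(1-x)^{2m+1-j},\qquad Q=K\,\vartheta(K^{n_0}).$$

Then $Q$ is a polynomial in $K$ of degree at most $n_1=1+n_0(2m+1)\le C\log T$. On $\mathcal H_2$,

$$\|Q\|\le\big(4\cdot\tfrac1{16}\cdot\tfrac{17}{16}\big)^m\le1/T .$$

For $x\in[0,1]$, Markov's inequality for a binomial variable gives $0\le1-\vartheta(x)\le2(1-x)$. On $\mathcal H_1$, a spectral value $k$ of $K$ therefore corresponds to a value $\bar k$ of $Q$ with

$$0\le\bar k\le k,\qquad k-\bar k\le2n_0(1-k).$$

*Step 2: a bounded path from $I$ to $K$.* Put

$$K(z)=(1-z)I+z^2K+z(1-z)Q .$$

Consider the conditions

$$|1-z|+2n_0\big(|1-z+z^2|-1\big)_+\le1,\qquad |1-z|+r|z|^2\le1 .\tag{B4}$$

Both hold on the disc $|z-\frac13|\le\frac13$, where $|1-z|\le1-|z|^2$. Both hold strictly on $[\frac13,1]$. So they hold on a bounded domain $\Omega$, depending only on $r$, that contains the open disc and this segment.

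On $\mathcal H_1$, the spectral values of $K(z)$ are

$$\bar k+(1-k)(1-z)+(k-\bar k)(1-z+z^2).$$

The first condition in (B4) bounds their modulus by $1$. On $\mathcal H_2$, the second condition gives $\|K(z)\|\le1+2/T$.

Let $P(z)$ be the expression (B3) with $K(z)$ in place of $K_w$. It is a polynomial of degree at most $2N$, bounded by $e^2$ on $\Omega$, and $P(1)=\mathbb E\prod_tf_t(Z_t)$.

*Step 3: its first coefficients are observable.* Since $K(0)=I$, each term in the coefficient of $z^j$ contains at most $jn_1$ factors $K$. Put $J=\lceil L/n_1\rceil$. For $j<J$, this coefficient is a fixed linear combination of terms $\mathbb E\prod_tf_t(Z_{\tau(t)})$, where $\tau$ is nondecreasing, $\tau(1)=1$ and $\tau(T)\le L$.

*Step 4: extrapolation.* Let $\widetilde P$ have degree at most $2N$, be bounded by $1$ on $\Omega$, and vanish to order $J$ at $0$. For $0<x\le\frac13$, apply Lemma 2 to $w\mapsto\widetilde P(x(1-w))$, with $(2N+1,J)$ in place of $(T,L)$. Its coefficients $q_1,\dots,q_J$ vanish, so $|\widetilde P(x)|\le e^{-J^2/(4T)}$. The two-constants theorem on $\Omega\setminus[\frac16,\frac13]$ then gives $|\widetilde P(1)|\le e^{-J^2/(CT)}$.

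By Hahn–Banach, one fixed linear combination of the first $J$ Taylor coefficients approximates the value at $1$ of every polynomial of degree at most $2N$. The error is at most $e^{-J^2/(CT)}$ times the supremum on $\Omega$.

By Steps 2 and 3, a fixed linear combination of clocks inside the window thus approximates every $\mathbb E\prod_tf_t(Z_t)$ within $\varepsilon'=e^{2-J^2/(CT)}$. These clocks all fix $t_0=1$. The proof of Theorem 1(i) applies with $\varepsilon'$ in place of $\varepsilon$, and Lemma 4 gives the claim.

*Proof of (ii).* Write $\zeta_j=R_{j+1}-R_j$. Then

$$\frac1T\sum_{t=1}^T R_{\tau_A(t)}=\sum_{s\in A}(1-s/T)\,\zeta_{\tau_A(s)},$$

and the indices $\tau_A(s)$, $s\in A$, are distinct. Given the type, (B3) therefore holds with the operator at step $s$ replaced by $wI+(1-w)\kappa_sK$, where

$$\kappa_s=\mathbb E\big[e^{iu(1-s/T)\zeta}\mid\theta\big],\qquad|\kappa_s-1|\le\Lambda(|u|+u^2/2)/T .$$

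For $|w|\le1$, this operator has norm at most $1+2|\kappa_s-1|$. Hence

$$|p_q(w)|\le\Gamma(u):=e^{\Lambda(2|u|+u^2)} .$$

The proof of Theorem 1(i) now gives the error bound

$$\varepsilon\Gamma(v)+\varepsilon\Gamma(u)\big(1+\varepsilon\Gamma(v)\big)\le3\varepsilon\,\Gamma(u)\Gamma(v).$$

Finally, take any sequence of observationally equivalent pairs with $L/\sqrt T\to\infty$. The difference of their characteristic functions tends to zero pointwise. Assumption 4 makes the laws tight and their distribution functions equicontinuous. Along any subsequence on which both laws converge, the limits coincide and the distribution functions converge uniformly. Thus $\sup|F-F'|\to0$, and Lemma 4(ii) gives $d(H,H')\to0$. ∎
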